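# Solving Assignment Problems with a Nearly Linear Number of Row and Column Searches

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Thompson's recursive method solves an $n\times n$ assignment problem with at most $(n+2)(n-1)/2$ zero shifts, each of which searches a block of the bid matrix. For integer bids between $0$ and $C$, we give a randomized method which finds an optimal assignment and the same minimal seller prices with an expected $O(n\log^5 n\,\log nC)$ searches. Each search covers one row or one column and reports only its highest reduced bid. At least $n$ such searches are necessary.

The answer is always correct. Up to powers of $\log nC$, the method uses $n$ words of working memory and an expected $n^2$ other operations. It extends to transportation problems with integer data. It searches both rows and columns, and it does not solve the intermediate problems of the recursive method.

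Key Words: Assignment problems, Transportation problems, Demand queries, Cutting planes, Randomized algorithms.

## 1. Introduction

Thompson [20] treats the assignment problem as a market in which rows are sellers and columns are buyers. His method admits the sellers one at a time. His Theorem 2 shows that at most $k$ zero shifts restore the optimal prices after seller $k$ enters. The resulting total of $(n+2)(n-1)/2$ is attained for the bids $c_{ij}=ij$.

In this paper the quadratic number of searches is reduced to a nearly linear one when the bids are integers of polynomial size. The searches are also of a simpler kind. A *line search* is the operation which begins Thompson's backshift step: one row, or one column, is scanned for its highest reduced bid. In market terms, one trader names a favorite partner at quoted prices. We show that $O(n\log^5n\,\log nC)$ line searches suffice in expectation for every problem with integer bids in $[0,C]$.

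The best published bounds of this kind known to us are of order $n^{3/2}$. The scaling method of Gabow and Tarjan [13] makes $O(\sqrt n\log nC)$ passes through the data. Nisan [18] gives $O(n^{3/2})$ row searches, which he calls demand queries, for bids equal to 0 or 1. The classical dual simplex bounds [1,3] are quadratic. Blikstad et al. [5] reach a nearly linear number of queries by cutting planes, but one of their queries may concern the whole matrix. Algorithms with nearly or almost quadratic running time are known [6,9,15,21], and we do not improve their time. They hold the entire graph in memory.

The use of cutting planes for matching is taken from [5]. Our cutting plane step discards inactive constraints, as Atkinson and Vaidya [2] do. It moves like the active set method of Goldfarb and Idnani [14] and is analyzed by a determinant argument of the kind found in [8]. Other methods have the same order of iteration count, for example [22]; ours is arranged to need only diagonally dominant linear systems. The random partitions resemble locality sensitive hashing [16], and the raising of search rates recalls Clarkson's reweighting [10]. Improving a solution by repeated approximation is a standard device; see [15]. The main new ingredient is the averaging argument of Section 5, which shows that unchecked violations of the dual constraints cancel.

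## 2. Notation and Preliminary Results

We work with transportation problems. Let $I$ be the sellers, $J$ the buyers, $V=I\cup J$ the *nodes*, and $N=|V|$. The supplies $\alpha_i$ and demands $\beta_j$ are positive integers, each with total $U$. Put $\ell=\lceil\log_2 2U\rceil$, so that $\ell\ge\log_2N$. The bids $c_{ij}$ are integers in $[0,C]$, where $C\ge1$.

A *shipment* is a matrix $x\ge0$ with row sums $\alpha_i$ and column sums $\beta_j$. Let $Z$ be the maximum of $c\cdot x$ over all shipments. Prices $u_i$ and surpluses $v_j$ are *feasible* if every cell has $s_{ij}=u_i+v_j-c_{ij}\ge0$. Writing $D=\sum\alpha_iu_i+\sum\beta_jv_j$, we have for every shipment

$$D-c\cdot x=\sum s_{ij}x_{ij}.\tag{1}$$

**Definition.** A *search of row* $i$ at a vector $\hat v$ returns a $j$ maximizing $c_{ij}-\hat v_j$, together with $c_{ij}$. A *search of column* $j$ at a vector $\hat u$ returns an $i$ maximizing $c_{ij}-\hat u_i$, together with $c_{ij}$. Ties may be broken arbitrarily. The *line* of a node is its row or column.

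Our method has no other access to the bids. Operations are counted on a machine with fair coins and words of $O(\log 2UC)$ bits. The symbol $\tilde O$ hides powers of $\log 2UC$.

For $y\in\mathbb R^V$ and a cell $e=(i,j)$, write $y_e=y_i-y_j$. Define $g\in\mathbb R^V$ by $g_i=\alpha_i$ and $g_j=-\beta_j$. Its entries sum to zero, and its Euclidean length satisfies $|g|\le2U$.

**Lemma 1.** Let $F$ be a set of cells with numbers $\sigma_e\ge0$. Suppose that no $z\in[0,1]^V$ satisfies

$$g\cdot z\ge1,\qquad z_e\le\sigma_e\quad(e\in F).\tag{2}$$

Then some shipment supported on $F$ has $\sum\sigma_ex_e<1$.

*Proof.* If there is no such shipment, linear programming duality gives a $y\in\mathbb R^V$ satisfying (2). Write $y$ as a constant plus $\sum\lambda_k\mathbf 1_{S_k}$, where the $S_k$ are nested and $\lambda_k>0$. Let $y'$ be the sum of those terms for which the integer $g\cdot\mathbf 1_{S_k}$ is positive.

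Then $g\cdot y'\ge g\cdot y\ge1$, and every entry of $y'$ lies between $0$ and $g\cdot y'$. Because the sets are nested, $y'_e\le\max(y_e,0)\le\sigma_e$ on $F$. Hence $z=y'/(g\cdot y')$ lies in $[0,1]^V$ and satisfies (2), a contradiction. ∎

**Lemma 2.** Let $X_1,X_2,\dots$ be a sequence of bounded length of random variables in $[0,1]$, and let $P_r$ be the expectation of $X_r$ given the past. For $\lambda>0$, each of the events

$$\sum X_r\ge2\sum P_r+\lambda,\qquad\qquad\sum P_r\ge2\sum X_r+2\lambda$$

has probability at most $e^{-\lambda}$.

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_r-2P_r)$ and $\exp\sum(P_r/2-X_r)$ have expectation at most 1. Apply Markov's inequality. ∎

We use one published result on linear equations [17, Theorem 3.2 and Section 8]. Consider a symmetric diagonally dominant system of order $N$ with $m\le 2^{O(\ell)}$ nonzero entries, data of $O(\ell)$ bits, and eigenvalues between $1$ and $2^{O(\ell)}$. With probability at least $1/2$, it can be solved to any prescribed residual $2^{-O(\ell)}$ in $m\ell^{O(1)}$ word operations. This result affects our time bound but not the number of searches.

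## 3. Outline of the Method

The method keeps feasible $(u,v)$ and a power of two $\theta$ with $D-Z\le2\theta$. It proceeds by *attempts*. During an attempt $u$, $v$ and $\theta$ are fixed, and we put $\sigma_e=s_e/\theta$. The attempt looks for a vector $z$ satisfying

$$g\cdot z\ge1,\qquad z_e\le\sigma_e\quad\text{for all cells }e.\tag{3}$$

Lowering each $u_i$ by $\theta z_i$ and raising each $v_j$ by $\theta z_j$ would then preserve feasibility and reduce $D$ by at least $\theta$.

The attempt maintains a *trial vector* $y$, initially $0$. Let $\epsilon$ be the largest power of two not exceeding $1/(16U)$. A cell is *violated* if $y_e>\sigma_e+\epsilon$. Searching row $i$ at the vector $(v_j+\theta y_j)$, or column $j$ at the vector $(u_i-\theta y_i)$, maximizes $y_e-\sigma_e$ over the line. One search therefore finds a violated cell in a line whenever there is one.

There are two steps.

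(a) **Step A** revises $y$ when it is shown a constraint of (3) that fails by at least $\epsilon$. After $O(N\ell)$ calls at most, it *halts* the attempt with a short list of cells that supports a nearly optimal shipment.

(b) **Step B** decides which lines to search and forms a weighted average $\bar y$ of the trial vectors.

Checking every trial vector against every row would take a quadratic number of searches. Step B avoids this by using the following observation. If a seller and a buyer move far relative to each other, mostly in the harmless direction, that movement pays for occasional violations of their cell. Nodes that have stayed close are kept in common classes, and a node is searched only when it moves away from the median of one of its classes.

## 4. Step A

Write each constraint of (3) as $a\cdot z\le b$, so that $1\le|a|\le2U$. Step A keeps a list of *springs*, empty at the start of an attempt. Spring $k$ consists of a constraint $a_k\cdot z\le b_k$, a stiffness $w_k>0$, and an anchor $r_k\ge b_k$. Its *tension* at $z$ is

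$$t_k(z)=1+w_k(a_k\cdot z-r_k).$$

The tension is at most 1 wherever the constraint holds. Define

$$E(z)=|z|^2+\sum_k t_k(z)^2,\qquad G(z)=z+\sum_k t_k(z)w_ka_k,\qquad H=\mathrm{Id}+\sum_k w_k^2a_ka_k^{T}.$$

Thus $2G$ and $2H$ are the gradient and Hessian of $E$.

Let $M=c_1N\ell$, $\Phi=M/\epsilon$ and $\delta=2^{-c_2\ell}$. Here $c_1$ is a large integer constant, and $c_2$ is an integer constant chosen large after $c_1$. The input to Step A is a constraint with $a\cdot y\ge b+\epsilon$.

**Step A**

1. Set $r=a\cdot y$ and $\phi=0$. Below, $h$ denotes $r-a\cdot y$ for the current $y$.
2. Find $d$, with entries that are multiples of $\delta^2$, such that $|Hd-a|\le\delta$.
3. Replace $y$ by $y-\eta d$ and $\phi$ by $\phi+\eta$. Here $\eta\ge0$ is the largest multiple of $\delta$ which keeps all tensions at $y$ nonnegative, $\phi\le\Phi$, and $\phi h\le1/4$.
4. If $\phi=\Phi$, halt the attempt.
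5. If increasing $\eta$ by $\delta$ would have made some tension negative, discard one such spring and go to 2.
6. Add a spring for the given constraint, with stiffness $2\phi$ and anchor $r$. Set $\phi=0$. If this is the $M$th call, halt the attempt. Otherwise return.

In mechanical terms, a growing force $\phi$ pushes $y$ toward the constraint. Springs that go slack are removed, and finally a new spring takes over the force.

At most $M$ springs are created in an attempt, so instruction 2 is executed at most $2M$ times. Since $H\succeq\mathrm{Id}$, we have $|d|\le3U$. Therefore

$$|y|\le3UM\Phi,\qquad w_k\le2\Phi,\qquad\|H\|\le1+16M\Phi^2U^2.\tag{4}$$

Call a quantity *moderate* if it is at most $2^{O(\ell)}$ with a constant independent of $c_2$. Call it *negligible* if it is at most $\delta$ times a moderate quantity. The bounds in (4) are moderate, and a sum of moderately many negligible terms is negligible. We take $c_2$ large enough that the negligible quantities below are as small as required.

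In particular, $a\cdot d\ge1/\|H\|-2U\delta>0$. So $h$ and $\phi h$ increase with $\eta$, and instruction 3 can be done by bisection.

**Lemma 3.** Throughout an attempt, all tensions at $y$ are nonnegative and $R=G(y)+\phi a$ is negligible. After $j$ springs have been created, $E(y)\ge j/4-1$.

*Proof.* A spring discarded in instruction 5 has negligible tension. Discarding it changes $R$ and $E(y)$ negligibly.

When instruction 6 is reached, a further move of $\delta$ would have made $\phi h>1/4$. So $\phi h$ is below $1/4$ by a negligible amount at most. The new tension $t=1-2\phi h$ is therefore at least $1/2$, and exceeds $1/2$ negligibly. Instruction 6 raises $E(y)$ by at least $1/4$ and changes $R$ by the negligible vector $(2t-1)\phi a$.

Instruction 3 changes $R$ by $\eta(a-Hd)$, whose length is at most $\eta\delta$. The $\eta$'s sum to at most $M\Phi$. Since $R=0$ initially, it stays negligible.

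Finally, the derivative of $E(y)$ with respect to $\eta$ is

$$-2G(y)\cdot d=2\phi\,a\cdot d-2R\cdot d\ge-2|R||d|.$$

Hence all decreases of $E(y)$ together are negligible. ∎

**Lemma 4.** The number of springs present never exceeds $m_0=N\log_{3/2}(1+16M\Phi^2U^2)$.

*Proof.* Consider a spring about to be created, and let $\xi=a^TH^{-1}a$ at that moment. During the call, $H$ has only decreased in the positive semidefinite order. Every $d$ used in the call therefore satisfies $a\cdot d\le\xi+2U\delta$, so $h\le\phi(\xi+2U\delta)$. With $w=2\phi$ this gives

$$w^2\xi\ge4\phi h-8\Phi^2U\delta\ge1/2.\tag{5}$$

Now take the springs present at any time, and add their terms to $\mathrm{Id}$ in order of creation. The springs preceding a given one were all present when it was created. Inequality (5) thus remains true with $H$ replaced by the partial sum.

Each term therefore multiplies the determinant by at least $3/2$. On the other hand, $\det H\le\|H\|^N$, and (4) gives the result. ∎

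Since $m_0=O(N(\ell+\log c_1))$, we can fix $c_1$ so that $M\ge4(N+m_0+3)$.

**Theorem 1.** Step A is called at most $M=O(N\ell)$ times in an attempt. These calls take an expected $\tilde O(N^2)$ operations and $\tilde O(N)$ words in all. If Step A halts, the cells belonging to its springs and to its last input form a set $F$ which supports a shipment $x$ with $D-c\cdot x<\theta$.

*Proof.* Suppose that Step A halts and that some $z\in[0,1]^V$ satisfies the last input and the constraints of all springs present. Define $E^+$ like $E$, with each tension replaced by its positive part. Then $E^+$ is convex, and $E^+(z)\le N+m_0$. It has the same value and gradient as $E$ at $y$.

Also $a\cdot(y-z)\ge\epsilon-h$, because $a\cdot z\le b\le r-\epsilon$. Using $\phi h\le 1/4$ and Lemma 3, we obtain

$$N+m_0\ge E(y)+2(R-\phi a)\cdot(z-y)\ge E(y)+2\phi\epsilon-1.$$

After a halt in instruction 4, the right side is at least $2M-1$. After a halt in instruction 6, it is at least $M/4-2$. Both contradict the choice of $M$. Hence there is no such $z$, and Lemma 1 and equation (1) give the shipment.

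For the operation count, write $H=S+\gamma gg^T$ with $\gamma\ge0$ moderate. Here $S$ is the identity plus a weighted graph Laplacian and has $O(N\ell)$ nonzero entries. We have

$$H^{-1}a=S^{-1}a-\frac{\gamma\,g^TS^{-1}a}{1+\gamma\,g^TS^{-1}g}\,S^{-1}g.$$

The denominator is at least 1, and all the quantities are moderate. Two calls of the solver [17], followed by rounding, therefore give $d$ with constant probability. We check $|Hd-a|\le\delta$ exactly and repeat if necessary.

The entries of $y$ remain multiples of $\delta^3$, so all spring data have $O(\ell)$ bits. Each of the at most $2M$ executions of instructions 2–6 takes an expected $\tilde O(N)$ operations. ∎

## 5. Step B

The *scales* are the numbers $\epsilon,2\epsilon,4\epsilon,\dots$, up to the first one that is at least $6UM\Phi$. There are $O(\ell)$ of them. For each scale we keep $\kappa=c_3\ell$ partitions of $V$, where $c_3$ is a large integer constant. This makes $Q=O(\ell^2)$ partitions in all. Let $\Delta_q$ be the scale of partition $q$. At the start of an attempt, each partition has the single class $V$.

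Sort the members of each class by their values in $y$. A *gap* is a pair of consecutive members, and its *width* is the difference of their values. To *cut* a gap is to split its class there into a lower and an upper class. In a class with $m$ members, the *median* is the member in position $\lceil m/2\rceil$.

Let $\mu_q(p)$ be the value of the median of the class of node $p$ in partition $q$. The *drift* of $p$ is

$$\rho_p=\sum_q\frac{|y_p-\mu_q(p)|}{\Delta_q}.$$

Let $f_p$ be the number of searches of the line of $p$ that have found a violated cell so far in the attempt. Then $\sum_p f_p\le M$, since each such search will be followed by a call of Step A. Put $K=\lceil16(1+\ln M+\ln4N)\rceil$.

Start with $\bar y=0$ and a clock $\omega=0$. The following *round* is repeated until $\omega=1$, unless Step A halts first.

**Step B**

1. While $g\cdot y<3/4$, apply Step A to the constraint $-g\cdot z\le-1$.
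2. Give each gap of each partition $q$ the rate $(\text{width})/(8\Delta_q)$. Give each node $p$ the rate $K(1+f_p)\rho_p$. Let $\Gamma$ be the sum of all the rates.
3. Let $\tau_0$ be the largest of $1,\frac12,\frac14,\dots$ with $\tau_0\Gamma\le1$. Put $\tau=\min(\tau_0,1-\omega)$. Add $\tau y$ to $\bar y$, and add $\tau$ to $\omega$.
4. Draw at most one gap or node, each with probability $\tau$ times its rate. If a gap is drawn, cut it. If a node $p$ is drawn, search its line. If that search finds a violated cell, increase $f_p$ by 1 and apply Step A to the constraint of the cell.

The sum $\Gamma$ is moderate, so the $\tau$'s are multiples of a fixed $2^{-O(\ell)}$. The number of rounds is therefore bounded, and every probability is a binary fraction of $O(\ell)$ bits.

In sums over rounds below, $\tau$, $y$, $\rho_p$ and $f_p$ have their values just before the draw. The "past" in Lemma 2 is everything that precedes that draw.

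**Lemma 5.** The expected numbers of searches and of rounds in an attempt are $O(N\ell^5)$.

*Proof.* Say that a round *detaches* $p$ if it cuts a gap lying between $p$ and the median of its class. In partition $q$ these gaps have total width $|y_p-\mu_q(p)|$. A round therefore detaches $p$ with probability $\tau\rho_p/8$.

The part of a split class which does not contain the median has at most half of the members. So $p$ is detached at most $\ell$ times in each partition, and at most $Q\ell$ times in all. The expected number of searches is

$$\mathbb E\sum_{\text{rounds}}\sum_p\tau K(1+f_p)\rho_p
=8K\,\mathbb E\sum_p\ \sum_{\text{rounds detaching }p}(1+f_p)
\le8KQ\ell\,(N+M).$$

This is $O(N\ell^5)$.

A round with $\tau=1-\omega$ is the last one. In every other round $\tau\Gamma>1/2$, so a cut or a search occurs with probability above $1/2$. There are at most $QN$ cuts, and the bound on rounds follows. ∎

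**Lemma 6.** With probability at least $1/2$, either Step A halts, or the clock reaches 1 and

$$\bar y_e\le2\sigma_e+3\epsilon\quad\text{for every cell }e.\tag{6}$$

*Proof.* Define the *travel* of a cell by $T_e=\sum\tau|y_e|$, summed over all rounds. Define the *exposure* of a node by $W_p=\sum\tau\rho_p$, summed over the rounds in which its line contains a violated cell. We show first that, with probability at least $1/2$, both of the following hold.

(i) For every cell $e$ and every scale $\Delta\ge T_e$, some partition of scale $\Delta$ keeps the two nodes of $e$ in one class throughout the attempt.

(ii) $W_p\le1/8$ for every node $p$.

For (i), fix $e$ and $\Delta$. Call a round *early* if the travel of $e$ up to and including that round is at most $\Delta$. This is known before the draw. Let $X_r=1$ if round $r$ is early and separates the nodes of $e$ in a partition of scale $\Delta$, and let $X_r=0$ otherwise.

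In an early round $P_r\le\kappa\tau|y_e|/(8\Delta)$, and so $\sum P_r\le\kappa/8$. Failure of (i) for $e$ and $\Delta$ requires $\sum X_r\ge\kappa$. By Lemma 2 this has probability at most $e^{-3\kappa/4}$. There are $O(N^2\ell)$ choices of $e$ and $\Delta$, so for large $c_3$ statement (i) fails with probability at most $1/4$.

For (ii), fix $p$. Let $X_r=1/(1+f_p)$ if round $r$ searches the line of $p$ and finds a violated cell, and let $X_r=0$ otherwise. Then

$$\sum X_r\le1+\tfrac12+\dots+\tfrac1M\le1+\ln M,\qquad\qquad\sum P_r=KW_p.$$

Apply Lemma 2 with $\lambda=\ln4N$. By the choice of $K$, we get $W_p\le1/8$ except with probability $1/(4N)$. So (ii) fails with probability at most $1/4$.

Now assume (i) and (ii), and suppose that the clock reaches 1. Fix $e=(i,j)$. Let $\Delta$ be the least scale with $\Delta\ge T_e$. It exists by (4), and $\Delta\le2T_e+\epsilon$.

In the partition provided by (i), the nodes $i$ and $j$ always have the same median. Hence $|y_e|\le\Delta(\rho_i+\rho_j)$ in every round. Let $B_e$ be the part of $T_e$ contributed by rounds in which $e$ is violated. In those rounds the lines of both $i$ and $j$ contain a violated cell. Therefore

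$$B_e\le\Delta(W_i+W_j)\le\Delta/4\le T_e/2+\epsilon/4.$$

In all other rounds $\max(y_e,0)\le\sigma_e+\epsilon$. Since $\sum\tau=1$,

$$\bar y_e=2\sum\tau\max(y_e,0)-T_e\le2(\sigma_e+\epsilon)+2B_e-T_e\le2\sigma_e+3\epsilon.\qquad∎$$

If the clock reaches 1 without a halt, we end the attempt by computing

$$v'_j=v_j+\theta\bar y_j/2,\qquad u'_i=\max_j\,(c_{ij}-v'_j).\tag{7}$$

This takes one search of each row, and $(u',v')$ is always feasible. We *accept* it in place of $(u,v)$ if it lowers $D$ by at least $\theta/4$. Otherwise we keep $(u,v)$.

**Theorem 2.** An attempt makes an expected $O(N\ell^5)$ line searches and $\tilde O(N^2)$ other operations, and it uses $\tilde O(N)$ words. With probability at least $1/2$, it ends in a halt or an acceptance.

*Proof.* Apart from Step A and the search, a round takes $\tilde O(N)$ operations and words. The resource bounds follow from Theorem 1 and Lemma 5.

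If (6) holds, then for every cell $e=(i,j)$,

$$c_{ij}-v'_j=u_i-\theta\bar y_i/2+\theta(\bar y_e/2-\sigma_e)\le u_i-\theta\bar y_i/2+3\theta\epsilon/2.$$

Instruction 1 ensures that $g\cdot\bar y\ge3/4$. So (7) lowers $D$ by at least

$$\theta\,(g\cdot\bar y/2-3\epsilon U/2)\ge\theta\,(3/8-3/32)>\theta/4.$$

Lemma 6 completes the proof. ∎

## 6. Worst Case Analysis

**Theorem 3.** For a transportation problem with the integer data of Section 2, an optimal shipment whose support is a forest can be found with an expected $O(N\ell^5\log2UC)$ line searches. The method makes an expected $\tilde O(N^2)$ other operations, uses $\tilde O(N)$ words, and never returns a wrong answer.

*Proof.* Begin with $v=0$ and $u_i=\max_jc_{ij}$, so that $0\le Z\le D\le UC$. Let $\theta$ be the least power of two which is at least $\max(1,D)$. Make attempts repeatedly. After a halt with $\theta>1$, replace $\theta$ by $\theta/2$. After a halt with $\theta=1$, stop.

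By Theorem 1, a halt implies $D-Z<\theta$. The invariant $D-Z\le2\theta$ is therefore preserved, and there are at most eight acceptances for each value of $\theta$. Theorem 2 applies to each attempt whatever happened before it. So the expected number of attempts is $O(\log2UC)$, and their expected total cost is as stated.

Prices and surpluses remain multiples of a fixed $2^{-O(\ell)}$ and have size at most $2^{O(\ell)}C$. Each fits in a bounded number of words.

The final set $F$ has $O(N\ell)$ cells. Their bids were returned by searches and are stored with the springs. The set supports a shipment of value greater than $D-1\ge Z-1$. The optimal value on $F$ and $Z$ are both integers, so they are equal.

Solve the problem on $F$ by capacity scaling [12], which takes $O(N\ell)$ shortest path computations on a graph with $O(N\ell)$ arcs. Then cancel any cycles in the support. This takes $\tilde O(N^2)$ operations and no searches. ∎

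We now obtain the final output of the recursive method by applying Theorem 3 to Thompson's perturbation (P1).

**Theorem 4.** Consider an $n\times n$ assignment problem with $n\ge2$ and integer bids in $[0,C]$. With an expected

$$O(n\log^5n\,\log nC)$$

row and column searches, one can find:

(a) an optimal assignment;

(b) the nonnegative optimal dual solution that minimizes the sum of the seller prices;

(c) an optimal basis tree for (P1).

The answer is always correct. The method makes an expected $\tilde O(n^2)$ other operations and uses $\tilde O(n)$ words.

*Proof.* Add a dummy seller and a dummy buyer, both numbered $n+1$, with zero bids. Give each real seller supply $2n+4$ and the dummy seller supply 1. Give each real buyer demand $2n+3$ and the dummy buyer demand $n+1$. This is (P1) with parameter $1/(2n+3)$, scaled to integers.

Here $U=O(n^2)$, and a line search in the enlarged problem needs at most one in the original problem. Let $x$ be the shipment given by Theorem 3.

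The support of $x$ is connected. Indeed, a component that omits the dummy buyer has demand divisible by $2n+3$. Its supply is congruent modulo $2n+3$ to its number of sellers, which lies between 1 and $n+1$. This is impossible. So the support is a spanning tree, which gives (c). By complementary slackness, the equations $u_i+v_j=c_{ij}$ on the tree, with $v_{n+1}=0$, determine an optimal dual solution of the enlarged problem.

A nonempty set $S$ of real sellers ships at least $|S|(2n+4)-(n+1)>(|S|-1)(2n+3)$ units to real buyers. It therefore has at least $|S|$ real neighbors in the tree. By Hall's theorem the tree contains an assignment of the real sellers to the real buyers. Its cells are tight, so the assignment and the real part of $(u,v)$ are both optimal for the original problem. This gives (a). Call their common value $Z_0$.

Feasibility in the dummy column gives $u\ge0$. Some real seller $i$ ships to the dummy buyer and so has $u_i=0$. Hence $v_j\ge c_{ij}\ge0$ for all $j$.

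The enlarged dual objective at $(u,v)$ is

$$(2n+3)Z_0+\sum_{i\le n}u_i+u_{n+1}.$$

Any nonnegative optimal dual solution $(u',v')$ of the original problem, extended by zeros, is feasible for the enlarged one and has objective $(2n+3)Z_0+\sum_{i\le n}u'_i$. Thus $\sum_{i\le n}u_i\le\sum_{i\le n}u'_i$, which gives (b). ∎

No method that is always correct can do with fewer than $n$ line searches. Run such a method on the zero matrix, where it must report $u=v=0$. With fewer than $n$ searches, some row and some column are never searched. Changing their common bid to 1 alters none of the answers but makes the report infeasible. Theorem 4 is therefore optimal up to logarithmic factors when $C$ is polynomial in $n$.

## 7. Comparisons with Other Methods

Figure 1 compares the worst case bounds.

| Method | Bids | Count | Extent of each search |
|---|---|---|---|
| Recursive [20] | real | $(n+2)(n-1)/2$ zero shifts | a block |
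| Signature [3] | real | $(n-1)(n-2)/2$ pivots | a block |
| Scaling [13] | integer | $O(\sqrt n\log nC)$ passes | the matrix |
| Demand queries [18] | 0 or 1 | $O(n^{3/2})$ searches | a row |
| Theorem 4 | integer | $O(n\log^5n\log nC)$ searches, expected | a row or a column |

*Figure 1. Worst case amounts of searching.*

Thompson's *area search factor* is the number of data calls divided by the number of cells. For our method its expectation is $O(\log^5n\log nC)$ on every problem covered by Theorem 4, with $\tilde O(n)$ words of working memory. For comparison, the flow algorithm of [7] uses $\tilde O(n^{3/2})$ space and $\tilde O(\sqrt n)$ passes. Its passes are sequential, whereas we choose which line to read next.

A line search is a maximum over $n$ entries, so Theorem 4 also improves the quantum query bound $\tilde O(n^{11/6})$ reported in [19].

**Corollary.** For integer bids in $[0,C]$, an optimal assignment can be found with probability at least $2/3$ using $O(n^{3/2}\log^5n\log^2nC)$ quantum queries to the bid matrix.

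*Proof.* Stop the method after ten times the bound on its expected number of searches. This loses probability at most $1/10$. The algorithm of Dürr and Høyer [11] finds a maximum of $n$ entries with probability at least $1/2$ using $O(\sqrt n)$ queries. For each search, run it $O(\log nC)$ times and keep the best entry. With a suitable constant, all searches are correct with probability at least $9/10$. ∎

The exponent $3/2$ cannot be lowered, even for bids equal to 0 or 1 [4].

## 8. Conclusions

For integer bids of polynomial size, an optimal assignment and its minimal seller prices can be found by asking each trader, on average, a polylogarithmic number of questions about a favorite partner.

The method gives up several features of the recursive method. It is randomized, its bound depends on $\log C$, and it is not a sequence of basis exchanges with monotone prices. It solves the final problem without solving the problems formed by the first $k$ rows. We have not tested it computationally. It also searches columns as well as rows, so it does not settle Nisan's question [18] about row searches alone.
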